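\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\e}{\varepsilon}
\newcommand{\Lone}{\mathcal{L}^1}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\title[Slopes and projections in a model for image restoration]
{Slopes and projections in a higher order model\\ for image restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

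\begin{document}

\begin{abstract}
Short proofs are given of the two main results of Dal Maso, Fonseca, Leoni,
and Morini on the Chan--Marquina--Mulet model in one dimension: the relaxation
formula and the absence of the staircase effect. In the delicate case of linear
growth, the first is obtained from inscribed polygons and the second from one
orthogonal projection. The argument also shows that, in this case,
reconstruction never increases the Lipschitz constant of the datum.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In the method of Rudin, Osher, and Fatemi \cite{ROF}, a noisy image $g$ is
restored by minimizing the total variation plus a multiple of the squared $L^2$
distance from $g$. Edges survive this procedure, but a noisy ramp may be turned
into a staircase. To counter this, Chan, Marquina, and Mulet \cite{CMM} added a
second order term, with a weight that decays where the gradient is large. On a
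bounded interval $I={]a,b[}$, and for $p\in[1,+\infty[$, the resulting
regularizing functional is
\begin{equation}\label{Fp}
\F_p(u):=\int_I|u'|\,dx+\int_I\psi(u')|u''|^p\,dx\qquad\text{for }u\in W^{2,p}(I),
\end{equation}
with $\F_p:=+\infty$ on the rest of $L^1(I)$. Here
$\psi\colon\R\to{]0,+\infty[}$ is bounded and Borel, and
\begin{equation}\label{psi}
\int_\R\psi^{1/p}\,dt<+\infty,\qquad
\inf_{[-k,k]}\psi>0\quad\text{for every }k>0.
\end{equation}
These are our only assumptions on $\psi$. The relaxed functional is
\[
\Fb_p(u):=\inf\Big\{\liminf_{k\to\infty}\F_p(u_k):\ u_k\to u\text{ in }L^1(I)\Big\}.
\]

The analysis of this model by Dal Maso, Fonseca, Leoni, and Morini \cite{DFLM}
has two main outcomes:
\begin{itemize}
\item[(i)] an explicit formula for $\Fb_p$, together with compactness of
sequences with bounded energy \cite[Theorems 2.4, 2.5, 3.3, 3.4]{DFLM};
\item[(ii)] the fact that a regular image, perturbed by rapidly oscillating
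noise, has regular reconstructions \cite[Theorems 4.5, 4.8]{DFLM}.
\end{itemize}
Our purpose is to prove both, in full generality, by simpler means. No result
of \cite{DFLM} is assumed, and only textbook facts about functions of one
variable and Hilbert spaces are used.

Most of the difficulty lies in the case $p=1$. For (i), the recovery sequence
of \cite{DFLM} comes from three nested approximations, which deal separately
with finitely many jumps, with the Cantor part, and with infinitely many jumps.
We give the derivative of $u$ the values $\pm\infty$ where its singular part
lives, and call the resulting function a \emph{slope} of $u$. The second order
part of the formula, including the constraint on the Cantor part, turns out to
be the least weighted variation of a slope. A single inequality for chords then
gives the lower bound, and also shows that the piecewise affine interpolants of
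$u$, with rounded corners, form a recovery sequence.

For (ii), jumps and infinite derivatives of noiseless minimizers are excluded
in \cite{DFLM} by two local constructions, and the noise is then treated by
localizing the convergence of the energies. We replace these steps by one
comparison, with the $L^2$ projection of the minimizer onto the functions with
Lipschitz constant at most $\Lip(g)$. This competitor works directly in the
presence of noise. It gives the explicit bound \eqref{sharp}, and it allows
noise which tends to zero only weakly in $L^2$.

Several ingredients have a history. The change of variable $\Psi_p$ and the use
of Helly's theorem are taken from \cite{DFLM}. Measuring curvature through
inscribed polygons goes back to Milnor \cite{Mi}; see \cite{Su} for the
relation with the variation of the tangent. The work closest to our treatment
of (i) is that of Acerbi and Mucci \cite{AM1,AM2}, who relax length plus
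curvature energies of graphs in arbitrary codimension. For the total curvature
they identify the result with the energy of the graph completed by vertical
segments, and our slopes are a scalar counterpart of that picture. For $p>1$
our recovery sequence extends to the whole singular part a device applied in
\cite{DFLM} to one jump, namely tilting it and shifting the rest of the graph.
A recent application of the formula for $p>1$ is in \cite{GG}.

As for (ii), proving that a convex set is invariant by showing that the
projection onto it lowers the energy is a classical method for convex
functionals \cite{Br}; see also \cite{Ba}. Describing a projection through the
primitive of the residual is familiar from the taut string method \cite{MvdG}.
Lipschitz bounds for the Rudin--Osher--Fatemi model can be found in
\cite{CCN,Po}. The compactness arguments of Lemma~\ref{lm:stab} and
Theorem~\ref{th:stairp} are essentially those of \cite{DFLM}.

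Sections~\ref{s:one} and~\ref{s:p} contain the proof of (i) for $p=1$ and for
$p>1$, respectively. Section~\ref{s:stair} contains the proof of (ii).

\section{The case $p=1$}\label{s:one}

For every $p\ge1$ put
\[
\Psi_p(t):=\int_{-\infty}^t\psi^{1/p}\,ds,\qquad t\in\Rb .
\]
By \eqref{psi}, this is an increasing homeomorphism of $\Rb$ onto a compact
interval, and it is bi-Lipschitz on bounded subsets of $\R$. By the chain rule,
the last integral in \eqref{Fp} equals $\int_I|(\Psi_p\circ u')'|^p\,dx$. We
write $T_k(t):=\max\{-k,\min\{t,k\}\}$. Unless a measure is named, ``a.e.''
refers to the Lebesgue measure $\Lone$.

\subsection{$BV$ functions and their slopes}

Our references for $BV$ functions are \cite{AFP,Le}. For $u\in BV(I)$ we write
$u'=(u')^a\Lone+(u')^s$ for the Lebesgue decomposition and $(u')^c$ for the
nonatomic part of $(u')^s$. The one-sided essential limits of $u$ are $u_\pm$,
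the jump set is $S_u:=\{x\in I:u_+(x)\ne u_-(x)\}$, and
$\nu_u:=\sign(u_+-u_-)$.

The pointwise variation of a real function $f$ on a set $D\subset I$ is denoted
by $\Var(f;D)$, or by $\Var f$ if $D=I$. We have $\Var f<+\infty$ if and only
if there is $v\in BV(I)$ such that $f=v_+$ outside a countable set and
$\sum_x|f(x)-v_+(x)|<+\infty$. In that case
\begin{equation}\label{var}
\Var f=|v'|(I)+\sum_{x\in I}e(x),\qquad e:=|f-v_-|+|f-v_+|-|v_+-v_-|\ge0 .
\end{equation}
Indeed, $\Var v_+=|v'|(I)$, and changing the value at $x$ from $v_+(x)$ to
$f(x)$ adds $e(x)$ to the variation.

For a nondegenerate interval $J\subset I$ let $m_u(J):=u'(J)/\Lone(J)$, the
slope of the chord of $u$ over $J$. Let $B_r(x):={]x-r,x+r[}$. If
$u_k,u\in BV(I)$ and $u_k\to u$ a.e., then for every $x\in I$
\begin{equation}\label{chordconv}
m_{u_k}(B_r(x))\to m_u(B_r(x))\qquad\text{for a.e.\ small }r>0,
\end{equation}
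because $m_u(B_r(x))=(u(x+r)-u(x-r))/2r$ for a.e.\ small $r$. Let $D_u$ be the
set of points where $\dot u(x):=\lim_{r\to0}m_u(B_r(x))$ exists in $\Rb$. The
differentiation theorem for measures \cite[Theorem 2.22]{AFP}, applied to $u'$
with respect to $\Lone$ and to $|u'|$, gives
\begin{equation}\label{diff}
\dot u=(u')^a\quad\text{a.e.},\qquad
\dot u=\pm\infty\quad((u')^s)^\pm\text{-a.e.}
\end{equation}

\begin{definition}
A \emph{slope} of $u\in BV(I)$ is an everywhere defined function
$\sigma\colon I\to\Rb$ such that $\sigma=(u')^a$ a.e.\ and $\sigma=\pm\infty$
$((u')^s)^\pm$-a.e.
\end{definition}

By \eqref{diff}, every extension of $\dot u$ to $I$ is a slope. Every slope
satisfies the mean value inequality
\begin{equation}\label{mvt}
\inf_J\sigma\le m_u(J)\le\sup_J\sigma .
\end{equation}
Indeed, if $\sigma\le t<+\infty$ on $J$, then $((u')^s)^+(J)=0$ and so
$u'(J)\le t\Lone(J)$. The other inequality is symmetric.

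\begin{lemma}\label{lm:chords}
Let $\sigma$ be a slope of $u$, and let $J_1,\dots,J_n\subset I$ be disjoint
nondegenerate intervals, listed from left to right. Then
\[
\sum_{i=2}^n\big|\Psi_1(m_u(J_i))-\Psi_1(m_u(J_{i-1}))\big|
\le\Var(\Psi_1\circ\sigma).
\]
\end{lemma}

\begin{proof}
Let $f:=\Psi_1\circ\sigma$. The continuous convex function
$z\mapsto\sum_i|z_i-z_{i-1}|$ is at most $\Var f$ on $\prod_if(J_i)$. Hence it
is at most $\Var f$ on the closed convex hull
$\prod_i[\inf_{J_i}f,\sup_{J_i}f]$ of that set. Now apply \eqref{mvt}.
\end{proof}

\subsection{Compactness}

We first recall the space and the functional found in \cite{DFLM}. For
$u\in BV(I)$ let
\[
Z^\pm[(u')^a]:=\Big\{x\in I:\
\lim_{r\to0}\frac1{2r}\int_{B_r(x)}(u')^a\,dy=\pm\infty\Big\}.
\]

\begin{definition}\label{def:X1}
A function $u\in BV(I)$ belongs to $X^1_\psi(I)$ if
$v:=\Psi_1\circ(u')^a\in BV(I)$ and $((u')^c)^\pm$ is concentrated on
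$Z^\pm[(u')^a]$. For such $u$ we set $(u')^a_\pm:=\Psi_1^{-1}\circ v_\pm$ and
\[
H(u):=|v'|(I\setminus S_u)+\sum_{x\in S_u}\Phi\big(\nu_u,(u')^a_-,(u')^a_+\big),
\qquad \G_1(u):=|u'|(I)+H(u),
\]
where
\[
\Phi(\pm1,t_1,t_2):=|\Psi_1(\pm\infty)-\Psi_1(t_1)|+|\Psi_1(\pm\infty)-\Psi_1(t_2)|.
\]
On the rest of $L^1(I)$ both $H$ and $\G_1$ are $+\infty$.
\end{definition}

Note that $\G_1=\F_1$ on $W^{2,1}(I)$. Whenever $v\in BV(I)$, the functions
$(u')^a_\pm$ are the one-sided essential limits of $(u')^a$, and they agree
outside a countable set. As $(u')^c$ has no atoms, the condition on the Cantor
part can then be written as
\begin{equation}\label{cantor}
(u')^a_+=\pm\infty\qquad((u')^c)^\pm\text{-a.e.}
\end{equation}
The next lemma expresses all of Definition~\ref{def:X1} in terms of slopes.

\begin{lemma}\label{lm:slope}
Let $u\in BV(I)$. Then $H(u)\le\Var(\Psi_1\circ\sigma)$ for every slope
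$\sigma$ of $u$. If $H(u)<+\infty$, equality holds for some slope $\sigma_u$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a slope such that $f:=\Psi_1\circ\sigma$ has finite variation.
Since $v=f$ a.e., we have $v\in BV(I)$, and $\sigma=(u')^a_+$ outside a
countable set. Thus \eqref{cantor} holds and $u\in X^1_\psi(I)$. At $x\in S_u$
the measure $(u')^s$ has an atom, which forces $\sigma(x)=\nu_u(x)\cdot\infty$.
So the term $\Phi$ at $x$ equals
$|f(x)-v_-(x)|+|f(x)-v_+(x)|=e(x)+|v'|(\{x\})$, and \eqref{var} becomes
\begin{equation}\label{excess}
\Var f=H(u)+\sum_{x\notin S_u}e(x)\ge H(u).
\end{equation}

If $H(u)<+\infty$, define $\sigma_u:=\nu_u\cdot\infty$ on $S_u$ and
$\sigma_u:=(u')^a_+$ elsewhere. This is a slope by \eqref{cantor}. The function
$f:=\Psi_1\circ\sigma_u$ has finite variation, since
$\sum_x|f(x)-v_+(x)|\le H(u)$. Moreover $e=0$ outside $S_u$, so equality holds
in \eqref{excess}.
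\end{proof}

Since $\G_1\le\F_1$, the following theorem applies in particular to sequences
along which $\F_1$ is bounded.

\begin{theorem}\label{th:comp1}
Let $\{u_k\}$ be bounded in $L^1(I)$, with $\sup_k\G_1(u_k)<+\infty$. Then
there is $u\in X^1_\psi(I)$ such that, along a subsequence,
\begin{gather*}
u_k\rightharpoonup u\quad\text{and}\quad
\Psi_1\circ(u_k')^a\rightharpoonup\Psi_1\circ(u')^a
\quad\text{weakly$^*$ in }BV(I),\\
(u_k')^a\to(u')^a\quad\text{a.e.},\qquad
\G_1(u)\le\liminf_{k\to\infty}\G_1(u_k).
\end{gather*}
\end{theorem}

\begin{proof}
Let $f_k:=\Psi_1\circ\sigma_{u_k}$ and $V_k(x):=\Var(f_k;{]a,x]})$. The
functions $V_k$ are nondecreasing and equibounded. By compactness in $BV(I)$
and Helly's theorem, along a subsequence $u_k$ converges to some $u$ weakly$^*$
in $BV(I)$ and a.e., and $V_k$ converges pointwise to a nondecreasing function
$V$. In particular $|u'|(I)\le\liminf_k|u_k'|(I)$.

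\smallskip\noindent\textbf{Step 1: the lower bound.}
Fix $x_1<\dots<x_n$ in $D_u$ and apply Lemma~\ref{lm:chords} to $u_k$ and
$\sigma_{u_k}$, with $J_i=B_r(x_i)$ and $r$ small. Let $k\to\infty$ and then
$r\to0$, using radii for which \eqref{chordconv} holds at every $x_i$. Taking
the supremum over the points $x_i$, we get
\[
\Var(\Psi_1\circ\dot u;D_u)\le\liminf_{k\to\infty}H(u_k)<+\infty .
\]
So $\dot u$ has right limits along the dense set $D_u$ at all points of $I$. We
use these limits to extend $\dot u$ to $I\setminus D_u$, which does not
increase the variation of $\Psi_1\circ\dot u$. The extension is a slope of $u$,
and Lemma~\ref{lm:slope} gives $H(u)\le\liminf_kH(u_k)$. In particular
$u\in X^1_\psi(I)$.

\smallskip\noindent\textbf{Step 2: convergence of the derivatives.}
By \eqref{mvt},
\[
\big|f_k(x)-\Psi_1\big(m_{u_k}(B_r(x))\big)\big|\le V_k(x+r)-V_k(x-r).
\]
Letting $k\to\infty$ and $r\to0$ as before, we find
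$f_k(x)\to\Psi_1(\dot u(x))$ at every $x\in D_u$ where $V$ is continuous, hence
a.e. As the $f_k$ are uniformly bounded and have equibounded variations, they
also converge weakly$^*$ in $BV(I)$.
\end{proof}

\subsection{Relaxation}

We can now prove the first main result, \cite[Theorem 2.5]{DFLM}.

\begin{theorem}\label{th:rel1}
We have $\Fb_1=\G_1$ on $L^1(I)$. Moreover, if $\Fb_1(u)<+\infty$, there are
$u_k\in W^{2,1}(I)$ with $u_k\to u$ in $L^2(I)$ and $\F_1(u_k)\to\Fb_1(u)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:comp1}, $\G_1$ is lower semicontinuous in $L^1(I)$. Since
$\G_1\le\F_1$, it follows that $\G_1\le\Fb_1$.

Conversely, let $\G_1(u)<+\infty$. Put $x_i:=a+i(b-a)/k$ and
$J_i:={]x_{i-1},x_i]}\cap I$. Let $q_k$ be the piecewise affine function with
values $u_+(x_0),\dots,u_+(x_{k-1}),u_-(b)$ at $x_0,\dots,x_k$. Almost
everywhere on $J_i$ we have $q_k'=m_u(J_i)$ and $|q_k-u|\le|u'|(J_i)$. Hence
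\[
\int_I|q_k'|\,dx\le|u'|(I),\qquad
\int_I|q_k-u|^2\,dx\le\frac{b-a}{k}\,|u'|(I)^2 .
\]
Define $u_k\in W^{2,\infty}(I)$ by setting $u_k(a):=q_k(a)$ and letting $u_k'$
be the step function $q_k'$ with each jump replaced by an affine transition. We
place the transitions on disjoint intervals, so short that
$\|u_k'-q_k'\|_{L^1}\le1/k$. Then $u_k\to u$ in $L^2(I)$. Each transition is
monotone, so Lemmas~\ref{lm:chords} and~\ref{lm:slope} give
\[
\int_I|(\Psi_1\circ u_k')'|\,dx
=\sum_{i=2}^k\big|\Psi_1(m_u(J_i))-\Psi_1(m_u(J_{i-1}))\big|\le H(u).
\]
Therefore $\F_1(u_k)\le\G_1(u)+1/k$, and both assertions follow.
\end{proof}

\section{The case $p>1$}\label{s:p}

In this section $p>1$. The relevant slopes are now continuous.

\begin{definition}
A function $u\in BV(I)$ belongs to $X^p_\psi(I)$ if
$v:=\Psi_p\circ(u')^a\in W^{1,p}(I)$ and $((u')^s)^\pm$ is concentrated on
$Z^\pm[(u')^a]$. We set
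\[
\G_p(u):=|u'|(I)+\int_I|v'|^p\,dx
\]
for such $u$, and $\G_p:=+\infty$ on the rest of $L^1(I)$.
\end{definition}

If $v\in W^{1,p}(I)$, then $(u')^a$ has a continuous representative
$\sigma_u\colon[a,b]\to\Rb$, and
$Z^\pm[(u')^a]=I\cap\{\sigma_u=\pm\infty\}$. So $u\in X^p_\psi(I)$ if and only
if $u$ has a continuous slope $\sigma_u$ with
$\Psi_p\circ\sigma_u\in W^{1,p}(I)$. Again $\G_p=\F_p$ on $W^{2,p}(I)$.

\begin{theorem}\label{th:compp}
Let $\{u_k\}$ be bounded in $L^1(I)$, with $\sup_k\G_p(u_k)<+\infty$. Then
there is $u\in X^p_\psi(I)$ such that, along a subsequence,
\begin{gather*}
u_k\rightharpoonup u\quad\text{weakly$^*$ in }BV(I),\qquad
\Psi_p\circ\sigma_{u_k}\rightharpoonup\Psi_p\circ\sigma_u
\quad\text{weakly in }W^{1,p}(I),\\
\sigma_{u_k}\to\sigma_u\quad\text{pointwise},\qquad
\G_p(u)\le\liminf_{k\to\infty}\G_p(u_k).
\end{gather*}
If $u$ is Lipschitz, then along this subsequence $u_k\in C^1([a,b])$ for large
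$k$, and $u_k\to u$ in $C^1([a,b])$.
\end{theorem}

\begin{proof}
Along a subsequence, $u_k$ converges to some $u$ weakly$^*$ in $BV(I)$ and
a.e., while $\Psi_p\circ\sigma_{u_k}$ converges weakly in $W^{1,p}(I)$ and
uniformly. Write the latter limit as $\Psi_p\circ\sigma$, with
$\sigma\colon[a,b]\to\Rb$ continuous. By \eqref{chordconv}, the inequalities
\eqref{mvt} pass to the limit: for every $x\in I$,
\[
\inf_{B_r(x)}\sigma\le m_u(B_r(x))\le\sup_{B_r(x)}\sigma
\qquad\text{for a.e.\ small }r .
\]
Hence $\sigma=\dot u$ on $D_u$, so $\sigma$ is a slope of $u$. Thus
$u\in X^p_\psi(I)$ and $\sigma=\sigma_u$. The inequality for $\G_p$ follows
from the lower semicontinuity of the total variation and of the $L^p$ norm.

If $u$ is Lipschitz, then $\sigma_u$ is bounded, and therefore
$\sigma_{u_k}\to\sigma_u$ uniformly. For large $k$ the slope $\sigma_{u_k}$ is
then finite, so that $(u_k')^s=0$ and $u_k'=\sigma_{u_k}$.
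\end{proof}

To approximate $u$ we stretch its graph horizontally wherever it is steeper
than $k$.

\begin{theorem}\label{th:relp}
We have $\Fb_p=\G_p$ on $L^1(I)$.
\end{theorem}

\begin{proof}
As before, Theorem~\ref{th:compp} gives $\G_p\le\Fb_p$. Let $u\in X^p_\psi(I)$,
$\sigma:=\sigma_u$, $v:=\Psi_p\circ\sigma$, and fix $k\ge1$. The measure
$\mu:=\max\{1,|\sigma|/k\}\Lone+|(u')^s|/k$ on $I$ satisfies
\begin{equation}\label{mu}
u'=(T_k\circ\sigma)\,\mu,\qquad \Lone\le\mu\le\Lone+|u'|/k .
\end{equation}
Let $\phi(x):=a+\mu({]a,x]})$ and $I_k:={]a,a+\mu(I)[}\supset I$. The
generalized inverse $\xi(y):=\inf\{x\in I:\phi(x)\ge y\}$ is nondecreasing and
pushes the Lebesgue measure on $I_k$ forward to $\mu$. It is $1$-Lipschitz,
because $\mu\ge\Lone$. Define
\[
u_k(y):=u_+(a)+\int_a^yT_k(\sigma(\xi(s)))\,ds,\qquad y\in I_k .
\]
By \eqref{mu} we have $u_k\circ\phi=u_+$ and $\int_{I_k}|u_k'|\,dy=|u'|(I)$,
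as well as $0\le\phi(x)-x\le|u'|(I)/k$. By Fubini's theorem,
\[
\int_I|u_k-u|\,dx\le\int_I\int_x^{\phi(x)}|u_k'(y)|\,dy\,dx\le\frac{|u'|(I)^2}{k}.
\]
The function $\Psi_p\circ u_k'$ is a truncation of the absolutely continuous
function $v\circ\xi$. Since $0\le\xi'\le1$,
\[
\int_{I_k}|(\Psi_p\circ u_k')'|^p\,dy
\le\int_{I_k}|v'\circ\xi|^p\,\xi'\,dy=\int_I|v'|^p\,dx .
\]
As $|u_k'|\le k$ and $\Psi_p$ is bi-Lipschitz on $[-k,k]$, it follows that
$u_k\in W^{2,p}(I_k)$. The restrictions of $u_k$ to $I$ converge to $u$ in
$L^1(I)$ and satisfy $\F_p(u_k)\le\G_p(u)$.
\end{proof}

\section{The staircase effect}\label{s:stair}

Given $p\ge1$, $\lambda>0$, and $g\in L^2(I)$, let $\A_\lambda(g)$ be the set
of minimizers in $X^p_\psi(I)$ of
\[
E(u):=\Fb_p(u)+\lambda\int_I(u-g)^2\,dx .
\]
This set is nonempty, since $\Fb_p$ is lower semicontinuous and $BV(I)$ embeds
compactly in $L^2(I)$. The noise is modeled by a sequence $\{h_n\}$ such that
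\begin{equation}\label{noise}
h_n\rightharpoonup0\quad\text{weakly in }L^2(I).
\end{equation}
This includes the case of weak$^*$ convergence in $L^\infty(I)$ considered in
\cite{DFLM}. Expanding the squares, we see that every
$u_n\in\A_\lambda(g+h_n)$ satisfies
\begin{equation}\label{min}
E(u_n)\le E(w)+2\lambda\int_I(u_n-w)h_n\,dx\qquad\text{for all }w\in L^2(I).
\end{equation}

\begin{lemma}\label{lm:stab}
Assume \eqref{noise}. Then $\Fb_p$ and the $L^2$ norm are bounded on
$\bigcup_n\A_\lambda(g+h_n)$, and every sequence $u_n\in\A_\lambda(g+h_n)$ has
a subsequence converging in $L^2(I)$ to an element of $\A_\lambda(g)$.
\end{lemma}

\begin{proof}
The bounds follow by comparison with the zero function, since $\{h_n\}$ is
bounded in $L^2(I)$. So $\{u_n\}$ is bounded in $BV(I)$, and a subsequence
converges in $L^2(I)$ to some $u$. Along it the integral in \eqref{min} tends
to zero, and lower semicontinuity gives $E(u)\le E(w)$ for all $w$.
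\end{proof}

\subsection{Absence of staircasing for $p=1$}

We write $\Lip(u)$ for the Lipschitz constant of $u$, with $\Lip(u):=+\infty$
if $u$ has no Lipschitz representative. For $L\ge0$ the set
$K_L:=\{w:\Lip(w)\le L\}$ is closed and convex in $L^2(I)$. Let $P$ be the
orthogonal projection onto $K_L$. The key fact is that projecting a function
which is too steep saves a definite amount of energy.

\begin{proposition}\label{pr:proj}
Let $L\ge0$, $\e>0$, and
\[
\delta:=\min\Big\{\e(b-a),\ \int_{L+\e}^{L+2\e}\psi\,dt,\
\int_{-L-2\e}^{-L-\e}\psi\,dt\Big\}>0 .
\]
If $\Fb_1(u)<+\infty$ and $\Lip(u)>L+2\e$, then $\Fb_1(Pu)\le\Fb_1(u)-\delta$.
\end{proposition}

\begin{proof}
It suffices to treat $u\in W^{2,1}(I)$. Indeed, the approximations $u_k$ of
Theorem~\ref{th:rel1} eventually lie outside the closed set $K_{L+2\e}$, we
have $Pu_k\to Pu$ in $L^2(I)$, and $\Fb_1$ is lower semicontinuous. So let
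$u\in W^{2,1}(I)\subset C^1([a,b])$, and put
\[
z:=Pu,\qquad R(x):=\int_a^x(z-u)\,dy,\qquad v:=\Psi_1\circ u' .
\]

\noindent\textbf{Step 1: the form of $z$.}
The projection satisfies $\int_IR'(w-z)\,dx\ge0$ for all $w\in K_L$. The
choices $w=z\pm1$ give $R(b)=R(a)=0$. Choosing $w'=L\sign R$ and integrating by
parts, we get $\int_I(L|R|-Rz')\,dx\le0$. The integrand is nonnegative, so
\begin{equation}\label{z1}
z'=L\sign R\qquad\text{a.e.\ on }\{R\ne0\}.
\end{equation}
The derivative of a Lipschitz function vanishes a.e.\ on its zero set. Applying
this to $R$ and then to $R'=z-u$, we obtain
\begin{equation}\label{z2}
z'=u'\qquad\text{a.e.\ on }\{R=0\}.
\end{equation}
Let $J={]c,d[}$ be a component of $\{R\ne0\}$, and let $s_J$ be the sign of $R$
on $J$. We have $R(c)=R(d)=0$, even if $c=a$ or $d=b$. Hence
$s_JR'(c)\ge0\ge s_JR'(d)$, which gives $s_J\int_J(z'-u')\,dx\le0$. By
\eqref{z1},
\begin{equation}\label{z3}
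s_J\int_Ju'\,dx\ge L(d-c)=\int_J|z'|\,dx .
\end{equation}

\noindent\textbf{Step 2: the energy of $z$.}
From \eqref{z2} and \eqref{z3} we get $\int_I|z'|\,dx\le\int_I|u'|\,dx$. By
\eqref{z3}, each component $J$ contains a point $x_J$ with $s_Ju'(x_J)\ge L$.
Define $\tau\colon I\to I$ by $\tau:=x_J$ on each $J$ and $\tau(x):=x$ on
$\{R=0\}$. By \eqref{z1} and \eqref{z2}, the function $T_L\circ u'\circ\tau$
equals $z'$ a.e., so it is a slope of the Lipschitz function $z$. Since $\tau$
is nondecreasing, Lemma~\ref{lm:slope} yields
\[
H(z)\le\Var(\Psi_1\circ T_L\circ u')=\int_{\{|u'|<L\}}|v'|\,dx .
\]
By Theorem~\ref{th:rel1}, therefore,
\[
\Fb_1(u)-\Fb_1(z)\ge\int_I(|u'|-|z'|)\,dx+\int_{\{|u'|\ge L\}}|v'|\,dx ,
\]
and both integrals are nonnegative. If $|u'|\ge L+\e$ throughout $I$, the first
is at least $\e(b-a)$. Otherwise, since $\max|u'|>L+2\e$, the continuous
function $u'$ crosses one of the intervals $[L+\e,L+2\e]$ and
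$[-L-2\e,-L-\e]$. The second integral is then at least the integral of $\psi$
over that interval.
\end{proof}

The second main result, \cite[Theorem 4.5]{DFLM}, now follows with an explicit
bound.

\begin{theorem}\label{th:stair1}
Let $p=1$ and $\lambda>0$, let $g$ be Lipschitz, and assume \eqref{noise}. Then
\begin{equation}\label{sharp}
\limsup_{n\to\infty}\ \sup_{u\in\A_\lambda(g+h_n)}\Lip(u)\le\Lip(g).
\end{equation}
For large $n$ the sets $\A_\lambda(g+h_n)$ lie in a fixed bounded subset of
$W^{1,\infty}(I)$. Every sequence $u_n\in\A_\lambda(g+h_n)$ has a subsequence
which converges to an element of $\A_\lambda(g)$ in $W^{1,q}(I)$ for all
$q\in[1,+\infty[$.
\end{theorem}

\begin{proof}
Let $L:=\Lip(g)$. If \eqref{sharp} fails, there are $\e>0$ and, along a
subsequence, $u_n\in\A_\lambda(g+h_n)$ with $\Lip(u_n)>L+2\e$. By
Lemma~\ref{lm:stab} we may assume that $u_n$, and hence $u_n-Pu_n$, converges
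in $L^2(I)$. Since $g\in K_L$, we have $\|Pu_n-g\|_{L^2}\le\|u_n-g\|_{L^2}$.
Proposition~\ref{pr:proj} and \eqref{min} with $w=Pu_n$ then give the
contradiction
\[
0<\delta\le\Fb_1(u_n)-\Fb_1(Pu_n)\le2\lambda\int_I(u_n-Pu_n)h_n\,dx\to0 .
\]

The bound in $W^{1,\infty}(I)$ follows from \eqref{sharp} and the bound in
$L^2(I)$. Finally, by Lemma~\ref{lm:stab} and Theorem~\ref{th:comp1}, any
sequence $u_n\in\A_\lambda(g+h_n)$ has a subsequence with
$u_n\to u\in\A_\lambda(g)$ in $L^2(I)$ and $(u_n')^a\to(u')^a$ a.e. The bound
in $W^{1,\infty}(I)$ and dominated convergence give $u_n\to u$ in $W^{1,q}(I)$.
\end{proof}

\begin{remark}
Taking $h_n=0$, we see that $\Lip(u)\le\Lip(g)$ for every $u\in\A_\lambda(g)$.
Since $\Psi_1$ is bi-Lipschitz on bounded sets, also $u'\in BV(I)$. This
recovers \cite[Proposition 4.4]{DFLM}, with a Lipschitz constant independent of
$\lambda$ and $\psi$.
\end{remark}

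\subsection{Absence of staircasing for $p>1$}

Here the last assertion of Theorem~\ref{th:compp} takes the place of the
projection. We set $\|w\|_{C^1}:=+\infty$ if $w\notin C^1([a,b])$.

\begin{theorem}\label{th:stairp}
Let $p>1$, assume \eqref{noise}, and let $g\in C^1([a,b])\cap X^p_\psi(I)$,
with $\|g\|_{C^1}\le C$ and $\Fb_p(g)\le C$.
\begin{itemize}
\item[(i)] There is $\overline\lambda$, depending on $g$ only through $C$, such
that $\A_\lambda(g)\subset C^1([a,b])$ for all $\lambda\ge\overline\lambda$.
\item[(ii)] Whenever $\A_\lambda(g)\subset C^1([a,b])$, we have
$\A_\lambda(g+h_n)\subset C^1([a,b])$ for large $n$.
\item[(iii)] $\displaystyle\lim_{\lambda\to\infty}\limsup_{n\to\infty}\
\sup_{u\in\A_\lambda(g+h_n)}\|u-g\|_{C^1}=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda_k\to\infty$, let $g_k$ satisfy the same bounds as $g$, and let
$u_k\in\A_{\lambda_k}(g_k)$. Comparison with $g_k$ gives
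$\Fb_p(u_k)+\lambda_k\|u_k-g_k\|_{L^2}^2\le C$. By the Ascoli--Arzel\`a
theorem, along a subsequence $g_k$ and $u_k$ converge in $L^2(I)$ to the same
Lipschitz function. By Theorem~\ref{th:compp}, a further subsequence of
$\{u_k\}$ lies in $C^1([a,b])$ and converges there. This proves (i) by
contradiction. With $g_k=g$ it also shows that
\[
\omega(\lambda):=\sup_{u\in\A_\lambda(g)}\|u-g\|_{C^1}\to0
\qquad\text{as }\lambda\to\infty .
\]

Now fix $\lambda$ with $\A_\lambda(g)\subset C^1([a,b])$, and take any
$n_j\to\infty$ and $u_j\in\A_\lambda(g+h_{n_j})$. By Lemma~\ref{lm:stab} and
Theorem~\ref{th:compp}, a subsequence of $\{u_j\}$ lies in $C^1([a,b])$ and
converges there to an element of $\A_\lambda(g)$. This proves (ii). It also
shows that the upper limit in (iii) is at most $\omega(\lambda)$, which
proves (iii).
\end{proof}

\end{document}
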